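\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\qed}{\hfill $\bullet$}
\newenvironment{prf}[1][Proof]{\trivlist\item[\hskip\labelsep{\bf #1.}]}{\qed\endtrivlist}
\newenvironment{ex}[1]{\trivlist\item[\hskip\labelsep{\bf Example #1}]}{\qed\endtrivlist}
\newcommand{\head}[1]{\par\vspace{4mm}\noindent{\bf #1}\par\nopagebreak\vspace{3mm}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Fp}{\mathbf{F}_p}
\newcommand{\U}{\mathcal{U}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tri}{\triangledown}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Generator groups extend to locally finite trees, and only over locally free groups
is every controllable group shift conjugate to a full shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\head{ABSTRACT}

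Mackenthun showed that a complete $\ell$-controllable group system with finite alphabets, indexed by the integers, is isomorphic to a generator group: a full Cartesian product of label sets with a local multiplication. We study how far the time axis can be changed. The theorem holds on any locally finite tree, with the same depth $\ell+1$, if intervals are replaced by balls. On any connected locally finite graph we give a binary $2$-controllable system for which a locally invertible encoder needs range proportional to the bottleneck constant of the graph. This lower bound allows nonlinear, time varying and redundant encoders, and it is sharp up to constants. For time invariant systems we obtain an exact answer. Every controllable group shift over a countable group $\Gamma$ is topologically conjugate to a full shift if and only if $\Gamma$ is locally free. Over such groups we also extend Kitchens's decomposition of an arbitrary group shift. Counterexamples can be forced to be large: for each $n$ there is a closed hyperbolic surface group over which no counterexample has an alphabet of order less than $2^{n+1}$. Lastly, an intersection closed family of supports factors all block codes over groups uniquely if and only if it is totally balanced.

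\head{1. INTRODUCTION}

Let $T$ be a connected locally finite graph, the {\it time axis}, with a finite group $A^t$ at each vertex $t$. In this paper a group system on $T$ is a closed subgroup $A$ of $\prod_tA^t$, so all systems are complete. The system is $\ell$-controllable if portions of two of its sequences can be joined whenever they lie more than $\ell$ apart. It is $\mu$-observable if membership in $A$ can be tested on sets of diameter at most $\mu$. For $T=\Z$, Mackenthun \cite{M} shows that an $\ell$-controllable system is isomorphic to a generator group, which has one label for each interval of diameter at most $\ell$. We will prove the following extension, in which a ball may be centered at a vertex or at the midpoint of an edge.

\begin{thm}\label{tree}
Let $A$ be an $\ell$-controllable group system on a locally finite tree without leaves. Let $\I$ be the set of balls of diameter at most $\ell$, in any linear order. There are finite sets $R_I\subset A$ of sequences supported in $I$, for $I\in\I$, with the following properties.

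(a) The map $f(u)=\prod_Iu_I$ is a homeomorphism from $\U=\prod_IR_I$ onto $A$.

(b) Let $\circ$ be the operation on $\U$ which makes $f$ an isomorphism, and let $\tri_I=\{J\in\I:J\supseteq I\}$. The labels of $u\circ v$ on $\tri_I$ depend only on the labels of $u$ and $v$ on $\tri_I$.

(c) If $A$ is also $\mu$-observable, the labels of $u$ on $\tri_{\{t\}}$ are determined by the letters of $f(u)$ within distance $\ell+\mu$ of $t$.
\end{thm}

Leaves can be removed by attaching rays with trivial alphabets, so the theorem covers every locally finite tree. It gives the chain of homomorphisms
\begin{equation}\label{chain}
A\ \stackrel{\simeq}{\longleftarrow}\ (\U,\circ)\ \longrightarrow\ (\tri_I(\U),\circ)\ \longrightarrow\ (\tri_J(\U),\circ),\qquad I\subseteq J.
\end{equation}
For $T=\Z$ these are the generator group and the elementary groups of \cite{M}.

For an engineer, the theorem says that unconstrained inputs can be encoded locally and, in an observable system, read back locally. We say a system $A$ has a {\it locally invertible encoder of range $r$} if there are sets $U^t$ and maps
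$$f:\prod_tU^t\to A,\qquad g:A\to\prod_tU^t,\qquad f(g(a))=a,$$
such that for each map the output at $t$ depends only on the input within distance $r$ of $t$. We do not ask that $f$ be a homomorphism, be time invariant, or be one to one. Even this weak conclusion forces the time axis to resemble a tree.

The obstruction is the {\it cut system} $C(T)$, which records the sums $x(t)+x(t')$ over the edges $tt'$ for an arbitrary $x:T\to\Z_2$. It is $2$-controllable. The {\it bottleneck constant} $\beta(T)$ is the supremum of the distances $d(w,P)$, where $P$ is a path and $w$ is a vertex on a geodesic with the same endpoints as $P$.

\begin{thm}\label{cut}
Let $T$ be a connected locally finite graph.

(a) The least range $r(T)\le\infty$ of a locally invertible encoder of $C(T)$ satisfies
$$\frac{\beta(T)-1}{4}\le r(T)\le4\beta(T)+3.$$

(b) Suppose the binary cycle space of $T$ is spanned by cycles of bounded length. Then every strongly controllable and strongly observable group system on $T$ has a locally invertible encoder if and only if $T$ is quasi-isometric to a tree.
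\end{thm}

Now let the time axis be a group $\Gamma$. A group shift is a closed shift invariant subgroup $A$ of $G^\Gamma$, where $G$ is a finite group. Let $A^c$ be the closure of its finitely supported sequences, and call $A$ controllable if $A=A^c$. A group is locally free if its finitely generated subgroups are free. Our main result is the following.

\begin{thm}\label{main}
For a countable group $\Gamma$ the following are equivalent.

(i) $\Gamma$ is locally free.

(ii) Every controllable group shift over $\Gamma$ is topologically conjugate to a full shift.

(iii) Every strongly controllable group shift over $\Gamma$ is topologically conjugate to a full shift.

\noindent In this case any group shift $A$ over $\Gamma$ is topologically conjugate to the product of a full shift and $A/A^c$. The quotient $A/A^c$ is isomorphic to a group shift with no nontrivial finitely supported sequence.
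\end{thm}

If $\Gamma$ is torsion free and has a nonfree subgroup on $m$ generators, our counterexample has alphabet $\Z_2^m$. The next result is a lower bound on the alphabet of any counterexample.

\begin{thm}\label{small}
Let $\Gamma$ be a countable group and $n\ge1$. Suppose that for each prime $p$, every left ideal of $\Fp\Gamma$ with at most $n$ generators is free. If $|G|$ is a product of at most $n$ primes, counted with multiplicity, then every controllable group shift in $G^\Gamma$ is topologically conjugate to a full shift.
\end{thm}

By a theorem of Avramidi and Delzant \cite{AD}, the hypothesis holds for fundamental groups of closed hyperbolic manifolds whose injectivity radius is large in terms of $n$. So no fixed alphabet detects the failure of (i) for all groups.

The theory on $\Z$ goes back to Kitchens \cite{K}, who proved that a group shift is conjugate to the product of a full shift and a finite system. Forney and Trott \cite{FT} introduced granules and proved unique factorization into generators. Mackenthun \cite{M} described the multiplication of the labels. Forney \cite{F} proposes extending granules to codes on graphs. On $\Z^d$ with $d\ge2$ it is well known that Kitchens's theorem fails; see \cite{BS} for weaker substitutes. Over nonabelian free groups there are group shifts which are not of finite type \cite{S}. Theorem \ref{main} shows that none of these is controllable.

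The closest earlier results are in ring theory. Cohn \cite{C} proved that left ideals in the group algebra of a free group are free. Dicks and Menal \cite{DM} proved that finitely generated left ideals in a group algebra are all free only if the group is locally free. By duality, these theorems settle the version of (i)$\Leftrightarrow$(ii) in which the alphabet is a vector space and the conjugacy is linear. The idea of measuring a support in a tree by its center and diameter comes from Hog-Angeloni's proof of Cohn's theorem \cite{H}, which is also the starting point of \cite{AD}. Our contribution on the positive side is to treat all finite alphabets, including nonabelian ones, and time varying systems. On the negative side it is to exclude nonlinear encoders, with a quantitative bound.

The cut system itself is classical. Over a free group it is the example of Ornstein and Weiss \cite{OW}, and quotients of this kind are used by Popa \cite{P}. Our lower bound is related to cocycle rigidity over groups with one end \cite{CJ}, but it needs no group action. Time invariant locally invertible encoders with finite input alphabets are the retractions of full shifts studied by Poirier and Salo \cite{PS}.

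The paper is arranged as follows. Section 2 fixes terminology. In Section 3 we attach a granule to each ball of a tree, and show that it survives when all balls not containing that ball are factored out. This gives the generator group in Section 4. In Section 5 we cut an input sequence off near one point of a geodesic, and deduce Theorem \ref{cut}. Section 6 combines the two results to prove Theorem \ref{main}. Section 7 proves Theorem \ref{small} by removing full shifts one at a time from a normal chain. In Section 8 we turn to block codes and find all intersection closed families of supports which can replace the intervals.

\head{2. GROUP SYSTEMS}

Graphs are connected and locally finite, and may have multiple edges. We write $t\in T$ for a vertex, $d$ for the path metric, and $B(c,r)$ for the set of vertices within distance $r$ of a point $c$. The letter of a sequence $a$ at time $t$ is $a^t$, and $\one$ is the identity sequence.

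For a set $S$ of vertices, let $A(S)$ consist of the sequences of $A$ supported in $S$. This is a closed normal subgroup. By compactness, a finite product of closed normal subgroups is again closed. Let $A_k$ be the closed subgroup generated by the sequences whose support has diameter at most $k$, and put $A_{-1}=\one$. Let $A^c$ be the closure of $\bigcup_kA_k$. We call $A$ {\it controllable} if $A=A^c$.

The system is {\it $\ell$-controllable} if, whenever $d(S,S')>\ell$ and $a,a'\in A$, some sequence of $A$ agrees with $a$ on $S$ and with $a'$ on $S'$. It is {\it $\mu$-observable} if it contains every sequence which agrees with some member of $A$ on each set of diameter at most $\mu$. It is {\it strongly} controllable or observable if this holds for some integer $\ell\ge0$ or $\mu\ge0$. We do not take $\ell$ to be least.

\begin{lem}\label{ctl}
The system $A_k$ is $k$-controllable. A strongly controllable system is controllable.
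\end{lem}

\begin{prf}
Put $X=A_k$ and let $d(S,S')>k$. Each sequence in the generating set of $X$ is trivial on $S$ or on $S'$, so $X=X(T-S')X(T-S)$. Given $a,a'\in X$, write $a(a')^{-1}=bb'$ accordingly. Then $ba'$ agrees with $a$ on $S$ and with $a'$ on $S'$.

For the second statement, take $S$ finite, let $S'$ be the vertices at distance more than $\ell$ from $S$, and take $a'=\one$.
\end{prf}

On a tree, Lemmas \ref{ctl} and \ref{gen} show that $A$ is $\ell$-controllable exactly when $A=A_\ell$. So on $\Z$ our definition agrees with that of \cite{FT,M}.

A countable group $\Gamma$ acts on $G^\Gamma$ by $(\gamma a)^t=a^{\gamma^{-1}t}$. A {\it conjugacy} is a homeomorphism commuting with $\Gamma$; it need not be a homomorphism. A group shift is {\it strongly controllable} if there is a finite $F\subset\Gamma$ such that sequences can be joined as above whenever no translate $\gamma F$ meets both $S$ and $S'$. This is strong irreducibility in symbolic dynamics. For finitely generated $\Gamma$ it is strong controllability on a Cayley graph. The proof of Lemma \ref{ctl} shows that it implies controllability, and that the translates of $A(F)$ generate a strongly controllable closed subgroup.

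\head{3. THE GRANULES OF A TREE}

On $\Z$, the granule of an interval is the group of sequences supported there, modulo the products of sequences supported in shorter subintervals. The first substitutes for intervals which come to mind do not work.

\begin{ex}{1}
Place the binary code $\{000,110,011,101\}$ on the three leaves of a star. Suppose intervals are replaced by paths, or by subtrees. Then each of the three paths joining two leaves has a granule of order 2. This gives eight choices of labels for four codewords. With balls there is one nontrivial granule, of order 4.
\end{ex}

In this section and the next, $T$ is a locally finite tree without leaves. A {\it ball} is a set $I=B(c,k/2)$, where $c$ is a vertex if $k$ is even and the midpoint of an edge if $k$ is odd. Its diameter is $k$, and $c$ is the midpoint of any two of its vertices at distance $k$. Hence a ball properly inside $I$ has smaller diameter. Any set of diameter $k$ lies in a ball of diameter $k$, centered at the midpoint of a farthest pair.

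Fix $I=B(c,k/2)$ with $k\ge1$. Removing the point $c$ splits the tree into branches $H_1,\ldots,H_m$. Define
$$O=\{t:d(t,c)<k/2\},\qquad S_i=\{t\in H_i:d(t,c)\ge k/2\},\qquad W_i=O\cup S_i.$$
The sets $O,S_1,\ldots,S_m$ partition the vertices, and $d(S_i,S_j)\ge k$ for $i\ne j$.

\begin{lem}\label{balls}
Each $I\cap W_i$ is a ball of diameter $k-1$. Any ball which does not contain $I$ lies in some $W_i$.
\end{lem}

\begin{prf}
Let $c_i$ be the point of $H_i$ at distance $1/2$ from $c$. For a vertex $t$ we have $d(t,c_i)=d(t,c)-1/2$ if $t\in H_i$, and $d(t,c_i)=d(t,c)+1/2$ otherwise. Since $d(t,c)-k/2$ is an integer, $I\cap W_i=B(c_i,(k-1)/2)$.

Suppose $J=B(c',k'/2)$ does not contain $I$. Then $k'/2<d(c',c)+k/2$. Choose $i$ with $c'\in H_i\cup\{c\}$. For $t\in S_j$ with $j\ne i$, we have $d(c',t)=d(c',c)+d(c,t)>k'/2$. Therefore $J\subseteq W_i$.
\end{prf}

For any ball $I$, let $D(I)$ be the product of the groups $A(J)$ over balls $J\subsetneq I$. The {\it granule} of $I$ is
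$$\Lambda_I=A(I)/D(I).$$
Let $N(I)$ be the closed subgroup generated by the groups $A(J)$ over all balls $J$, of any diameter, which do not contain $I$. Both $D(I)$ and $N(I)$ are normal in $A$. If $I\subseteq I'$, then $N(I)\subseteq N(I')$.

\begin{lem}\label{meet}
For any ball $I$ we have $A(I)\cap N(I)=D(I)$. If $I$ has positive diameter, then also
\begin{equation}\label{zass}
A(I)\cap\big(A(W_1)\cdots A(W_m)\big)=D(I).
\end{equation}
\end{lem}

\begin{prf}
If $I=\{t\}$, every sequence of $N(I)$ is trivial at $t$, and both sides are $\one$. Otherwise Lemma \ref{balls} gives
$$D(I)\subseteq N(I)\subseteq A(W_1)\cdots A(W_m).$$
Let $a=a_1\cdots a_m\in A(I)$ with $a_i\in A(W_i)$. On $S_i$ all factors other than $a_i$ are trivial, so $a_i$ agrees with $a$ there. Since $O\subseteq I$, the factor $a_i$ is supported in $I\cap W_i$. This is a ball properly inside $I$. Hence $a\in D(I)$, which proves both equalities.
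\end{prf}

\begin{lem}\label{gen}
If $A$ is $\ell$-controllable, then $A=A_\ell$.
\end{lem}

\begin{prf}
Let $I$ have diameter $k>\ell$, and let $a\in A(I)$. Choose $a_i\in A$ equal to $a$ on $S_i$ and trivial on the other $S_j$. Then $a_i\in A(W_i)$ and $(a_1\cdots a_m)^{-1}a\in A(O)\subseteq A(W_m)$. By (\ref{zass}), $a\in D(I)$. Induction on the diameter puts every finitely supported sequence in $A_\ell$. These sequences are dense by Lemma \ref{ctl}.
\end{prf}

\head{4. THE GENERATOR GROUP $(\U,\circ)$}

\head{4.1 The generator group and its elementary groups}

Let $A$ and $\I$ be as in Theorem \ref{tree}. For $I\in\I$, let $R_I$ be a transversal of $D(I)$ in $A(I)$ which contains $\one$. Its elements are the {\it generators}, and they serve as their own labels. A vertex lies in finitely many balls of $\I$. So the ordered product $f(u)=\prod_Iu_I$ is a finite product at each vertex and is continuous in $u$. It lies in $A$ because $A$ is closed. Each $\tri_I$ is finite.

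\begin{lem}\label{key}
Let $u,v\in\U$ and $I\in\I$. Then $f(u)\equiv f(v)$ modulo $N(I)$ if and only if $u$ and $v$ agree on $\tri_I$.
\end{lem}

\begin{prf}
Each factor $u_J$ with $J\notin\tri_I$ lies in $N(I)$. Therefore
\begin{equation}\label{mod}
f(u)\equiv\prod_{J\in\tri_I}u_J\pmod{N(I)}.
\end{equation}
This is clear if $u$ has finitely many nontrivial labels, and follows in general by continuity. It proves the ``if'' part.

Conversely, suppose $f(u)\equiv f(v)$ modulo $N(I)$, and let $J\in\tri_I$ be maximal under inclusion with $u_J\ne v_J$. The congruence also holds modulo $N(J)$. By (\ref{mod}) for $J$, it reads $xu_Jy\equiv xv_Jy$, with the same $x$ and $y$ on both sides. Then $u_J^{-1}v_J\in A(J)\cap N(J)=D(J)$ by Lemma \ref{meet}. This is impossible for distinct members of a transversal.
\end{prf}

\begin{prf}[Proof of Theorem \ref{tree}(a) and (b)]
By Lemma \ref{key}, $f$ is one to one. Let $\mathcal P\subset\I$ be finite and closed under passing to smaller balls, and put $A_{\mathcal P}=\prod_{I\in\mathcal P}A(I)$. If $I$ is maximal in $\mathcal P$, then $D(I)\subseteq A_{\mathcal P-\{I\}}$, so the latter group has index at most $|R_I|$ in $A_{\mathcal P}$. By induction,
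$$|A_{\mathcal P}|\le\prod_{I\in\mathcal P}|R_I|.$$
The inputs which are trivial outside $\mathcal P$ are mapped one to one into $A_{\mathcal P}$, and hence onto it. The union of the groups $A_{\mathcal P}$ is dense by Lemma \ref{gen}. Since $\U$ is compact, $f$ is a homeomorphism onto $A$.

By Lemma \ref{key}, the labels on $\tri_I$ carry the same information as the coset of $f(u)$ modulo the normal subgroup $N(I)$. This proves (b).
\end{prf}

Thus $\tri_I(\U)=\prod_{J\in\tri_I}R_J$ is a group isomorphic to $A/N(I)$, the {\it elementary group} of $I$. The projections in (\ref{chain}) are the natural maps between these quotients. Sorting the balls by diameter gives $\ell+1$ rows, and each row is a direct product of granules, as in \cite{FT}.

\begin{cor}\label{rows}
For any group system $A$ on $T$ and any $k\ge0$, there is a natural isomorphism of topological groups $A_k/A_{k-1}\simeq\prod_I\Lambda_I$, where $I$ runs over the balls of diameter $k$.
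\end{cor}

\begin{prf}
Apply the construction to $A_k$ with $\ell=k$. This system has the same granules as $A$ up to diameter $k$. If $I$ has diameter $k$, then $\tri_I=\{I\}$ and its elementary group is $\Lambda_I$. So the top row of labels gives a continuous homomorphism onto $\prod_I\Lambda_I$, independent of all choices. The kernel is the set of products of generators from lower rows. By Theorem \ref{tree}(a) for $A_{k-1}$, this set is $A_{k-1}$.
\end{prf}

\head{4.2 Recovery of the input}

\begin{prf}[Proof of Theorem \ref{tree}(c)]
By Lemma \ref{key}, it suffices to show that a sequence $a\in A$ which is trivial on $B(t,\ell+\mu)$ lies in $N(\{t\})$.

Let $H$ be one of the finitely many components of $T-B(t,\ell)$. Let $a_H$ equal $a$ on $H$ and be trivial elsewhere. A set of diameter at most $\mu$ which meets the support of $a_H$ lies inside $H$. So on any set of diameter at most $\mu$, the sequence $a_H$ agrees with $a$ or with $\one$. Hence $a_H\in A$. Since $a$ is the product of the $a_H$, we need only show that $a_H\in N(\{t\})$.

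Write $a_H=f(u)$. Reset to $\one$ the label of each ball which misses $H$, and let $b$ be the new output. Then $b$ agrees with $a_H$ on $H$. No ball of $\I$ meets $H$ and contains $t$, so $b\in N(\{t\})$. Let $h$ be the vertex of $H$ at distance $\ell+1$ from $t$. Then $b^{-1}a_H$ is supported in the ball $B(h,\ell)$, which does not contain $t$. So it also lies in $N(\{t\})$.
\end{prf}

Store each label $u_I$ at one vertex of $I$. Then an $\ell$-controllable, $\mu$-observable system has a locally invertible encoder of range $\ell+\mu$. The same holds for a tree with leaves. Attach two rays with trivial alphabets to each vertex; this does not affect $\ell$ or $\mu$. Any ball with a nontrivial granule contains an original vertex, and we store its label there.

\head{5. THE CUT SYSTEM}

Let $T$ be any graph, and orient its edges arbitrarily. The alphabet $A^t$ has one bit for each edge leaving $t$. For $x:T\to\Z_2$, let $\partial x$ give the bit $x(t)+x(t')$ to each edge $tt'$. The cut system is
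$$C(T)=\{\partial x:x\in\Z_2^T\}.$$
It is closed, and is topologically generated by the cuts around single vertices. So it is $2$-controllable by Lemma \ref{ctl}. The bits of $\partial x$ along any path from $s$ to $s'$ sum to $x(s)+x(s')$.

\head{5.1 The lower bound}

\begin{lem}\label{lower}
If $C(T)$ has a locally invertible encoder of range $r$, then $\beta(T)\le4r+1$.
\end{lem}

\begin{prf}
Let $w$ be a vertex on a geodesic $Q$ from $s$ to $s'$, and let $P$ be any path from $s$ to $s'$. We may assume $w\ne s'$. Let $x$ be the indicator function of $B(s,d(s,w))$, so that $x(s)+x(s')=1$. Put $a=\partial x$, $u=g(a)$ and $e=g(0)$. Define an input $v$ by
$$v^t=\begin{cases}u^t&\text{if }d(t,w)\le3r+1,\\ e^t&\text{otherwise,}\end{cases}$$
and put $b=f(v)\in C(T)$. Since $f(e)=0$, the sequence $b$ is supported in $B(w,4r+1)$.

We claim that $b^t=a^t$ at each vertex $t$ of $Q$. If $d(t,w)\le2r+1$, then $v$ agrees with $u$ on $B(t,r)$, and $b^t=f(u)^t=a^t$. Suppose $d(t,w)\ge2r+2$. Since $Q$ is a geodesic, $|d(s,t)-d(s,w)|=d(t,w)$. Therefore $x$ is constant on $B(t,2r+1)$, and $a$ vanishes on $B(t,2r)$. Then $u$ agrees with $e$ on $B(t,r)$, so $v$ again agrees with $u$ there. This proves the claim.

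The bits of $b$ along $Q$ therefore sum to 1. As $b$ is a cut, its bits along $P$ also sum to 1. Hence $P$ meets the support of $b$, and $d(w,P)\le4r+1$.
\end{prf}

\begin{ex}{2}
Let $T$ be the grid with $n\times n$ vertices, oriented rightward and upward. Then $C(T)$ is a $2$-controllable, $2$-observable block code with alphabets of order at most 4. Two opposite corners are joined by two geodesics along the boundary, which shows that $\beta(T)\ge n-1$. So any locally invertible encoder has range at least $(n-2)/4$. On a tree, range 4 suffices for every system with the same $\ell$ and $\mu$.
\end{ex}

\head{5.2 Sharpness}

Suppose $\beta=\beta(T)$ is finite. We use the layering partition of \cite{CD}. Fix a vertex $o$, and call $d(o,t)$ the level of $t$. Two vertices of level $n$ belong to the same {\it cluster} if they are joined by a path which stays at levels at least $n$. For a cluster of level $n\ge1$, all its neighbors of level $n-1$ lie in one cluster, its parent. So the clusters form a locally finite tree $T'$. Let $\pi(t)$ be the cluster of $t$.

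\begin{lem}\label{cluster}
Each cluster has diameter at most $4\beta+2$, and
\begin{equation}\label{qi}
d(\pi(s),\pi(t))\le d(s,t)\le(4\beta+3)\big(d(\pi(s),\pi(t))+1\big).
\end{equation}
\end{lem}

\begin{prf}
Let $s,s'$ lie in a cluster of level $n$. If $n\le\beta$, then $d(s,s')\le2\beta$. Otherwise let $w$ be the vertex of level $n-\beta-1$ on a geodesic from $o$ to $s$. Follow a geodesic from $o$ to $s'$, and continue to $s$ at levels at least $n$. This path has a vertex $t$ with $d(t,w)\le\beta$. The level of $t$ is between $n-2\beta-1$ and $n-1$, so $t$ is on the first part of the path. Hence
$$d(s,s')\le d(s,w)+d(w,t)+d(t,s')\le(\beta+1)+\beta+(2\beta+1).$$
An edge of $T$ joins equal or adjacent clusters, and adjacent clusters are joined by an edge. This gives (\ref{qi}).
\end{prf}

Manning's bottleneck criterion \cite{Man}, in a standard equivalent form, says that $T$ is quasi-isometric to a tree if and only if $\beta(T)<\infty$.

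\begin{prf}[Proof of Theorem \ref{cut}]
(a) The lower bound is Lemma \ref{lower}. For the upper bound, assume $\beta<\infty$ and choose a representative in each cluster. For $t\ne o$, let $\hat t$ be the representative of the parent of $\pi(t)$. Then $d(t,\hat t)\le4\beta+3$. Define $u=g(\partial x)$ by $u^o=0$ and $u^t=x(t)+x(\hat t)$. This can be read along a geodesic from $t$ to $\hat t$.

Any choice of the bits $u^t$, $t\ne o$, determines $x$ up to a constant, level by level. So $g$ is a bijection, and we let $f$ be its inverse. An edge $tt'$ within one level has bit $u^t+u^{t'}$. If $t'$ is one level below $t$, then $t'$ and $\hat t$ are in one cluster, and the bit is $u^t+u^{\hat t}+u^{t'}$. Thus $f$ and $g$ have range at most $4\beta+3$.

(b) Suppose $\beta<\infty$, and let $A$ be $\ell$-controllable and $\mu$-observable. Merge the letters of each cluster into one letter. By the first inequality of (\ref{qi}), this gives an $\ell$-controllable, $\mu$-observable system on $T'$. It has a locally invertible encoder by Subsection 4.2. Store the input of each cluster at its representative. By the second inequality, the encoder has finite range on $T$.

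Conversely, a family of bits is a cut exactly when it sums to zero on every cycle. If cycles of length at most $\mu$ span the cycle space, then $C(T)$ is $\mu$-observable. If it has a locally invertible encoder, then $\beta(T)<\infty$ by (a).
\end{prf}

\head{6. GROUP SHIFTS}

\head{6.1 Layered groups}

A {\it $\Gamma$-group} is a profinite group on which $\Gamma$ acts by continuous automorphisms. Isomorphisms of $\Gamma$-groups are continuous and commute with $\Gamma$. A point $x$ is {\it homoclinic} if each open subgroup contains $\gamma x$ for all but finitely many $\gamma$. The homoclinic points form a normal subgroup. In a group shift they are the finitely supported sequences.

We call a $\Gamma$-group $Z$ {\it layered} if it has a chain of closed invariant subgroups
$$\one=Z_0\lhd Z_1\lhd\cdots\lhd Z_s=Z,\qquad Z_i/Z_{i-1}\simeq K_i^\Gamma,$$
where the $K_i$ are finite groups.

\begin{lem}\label{split}
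Let $Z$ be a closed invariant subgroup of a $\Gamma$-group $X$, layered as above. There is a conjugacy
$$X\to(K_1\times\cdots\times K_s)^\Gamma\times X/Z$$
whose second component is the natural map. In particular, a layered group is conjugate to a full shift.
\end{lem}

\begin{prf}
Fix $i$, and put $K=K_i$ and $Y=X/Z_{i-1}$. The group $Z_i/Z_{i-1}=K^\Gamma$ acts freely on $Y$ on the right, with quotient $X/Z_i$. Let $Z'\lhd Z_i$ be the kernel of the coordinate $z\mapsto z^1$. The finite group $K=Z_i/Z'$ acts freely on the profinite space $X/Z'$, and so has a clopen fundamental domain. This gives a continuous map $\psi:Y\to K$ with $\psi(yz)=\psi(y)z^1$ for $z\in K^\Gamma$.

Define $\Psi:Y\to K^\Gamma$ by $\Psi(y)^t=\psi(t^{-1}y)$. Then $\Psi$ is continuous, commutes with $\Gamma$, and satisfies $\Psi(yz)=\Psi(y)z$. So it is a bijection on each fiber of $Y\to X/Z_i$. Together with the natural map, it gives a conjugacy $X/Z_{i-1}\to K_i^\Gamma\times X/Z_i$. Apply this for $i=1,\ldots,s$.
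\end{prf}

\head{6.2 Locally free groups}

Let $\Gamma$ be a nontrivial free group of finite rank, and let $T$ be its Cayley tree. Since $\Gamma$ is torsion free, it acts freely on the balls. There are finitely many orbits of each diameter. For a group shift $A$, Corollary \ref{rows} gives $A_k/A_{k-1}\simeq K^\Gamma$, where $K$ is the product of one granule from each orbit of diameter $k$. With Lemma \ref{gen} we obtain the next result.

\begin{lem}\label{free}
A strongly controllable group shift over a free group of finite rank is layered.
\end{lem}

Here the generator group itself provides a conjugacy. Choose the transversals so that $R_{\gamma I}=\gamma R_I$. Order the orbits of balls arbitrarily, and order each orbit by a left invariant order of $\Gamma$. Then $\U$ is a full shift and $f$ commutes with $\Gamma$.

We next remove the bound on the diameter of the generators.

\begin{thm}\label{locfree}
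If $A\subseteq G^\Gamma$ is any group shift over a countable locally free group, then $A^c$ is strongly controllable and layered.
\end{thm}

\begin{prf}
For a finite set $F$ and a subgroup $H\supseteq F$, let $A[F,H]\subseteq G^H$ be the closed subgroup generated by the $H$-translates of $A(F)$. It is strongly controllable. If $H\subseteq H'$, then $A[F,H']$ consists of independent copies of $A[F,H]$ on the left cosets of $H$. Passing to independent copies takes $K^H$ to $K^{H'}$, and layered groups to layered groups. It also preserves the number of constant sequences.

By Lemma \ref{free}, $A[F,\langle F\rangle]$ is layered. So each $A[F,H]$ is layered, and is conjugate to a full shift by Lemma \ref{split}. The number $q(F)$ of letters of this full shift is the number of fixed points, that is, of constant sequences. It is independent of $H$, nondecreasing in $F$, and at most $|G|$.

Choose $F$ with $q(F)$ largest. Let $F'\supseteq F$ be finite, and put $H=\langle F'\rangle$. Then $A[F,H]\subseteq A[F',H]$, and both are conjugate to the same full shift. A subgroup of finite index in $H$ therefore fixes the same finite number of points in each. So the smaller shift contains every point of the larger one with a finite orbit. These points are dense, since the free group $H$ is residually finite. Thus $A[F,H]=A[F',H]$, and $A[F,\Gamma]=A[F',\Gamma]$. As $F'$ was arbitrary, $A^c=A[F,\Gamma]$.
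\end{prf}

A layered group need not be a direct product, so ``conjugate'' in Theorem \ref{main} cannot be improved to ``isomorphic''.

\begin{ex}{3}
Let $\Gamma$ be free on $s_1,s_2$. Let $A$ consist of the sequences $(y,z_1,z_2)$ over $\Z_2\times\Z_4\times\Z_4$ such that $z_i^t\equiv y^t+y^{ts_i}\pmod 2$. Then $A=A_2$, and $A$ has eight constant sequences. So it is conjugate to the full shift on eight letters. The elements of order at most 2 are those with $y$ constant, and the homoclinic ones are not dense among them. Hence $A$ is not isomorphic to any $K^\Gamma$.
\end{ex}

\head{6.3 All other groups}

\begin{thm}\label{counter}
If $\Gamma$ is not locally free, there is a strongly controllable group shift over $\Gamma$, with elementary abelian alphabet, which is not conjugate to a full shift.
\end{thm}

\begin{prf}
First suppose $\Gamma$ has a subgroup $L$ of prime order. Choose a prime $p\ne|L|$. Let $A\subseteq\Z_p^\Gamma$ consist of the sequences with sum zero on each coset $tL$. This shift is nontrivial and strongly controllable, and its only fixed point is 0. A full shift with one fixed point is a single point, so $A$ is not conjugate to one.

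Now suppose $\Gamma$ is torsion free, and let $H=\langle s_1,\ldots,s_m\rangle$ be a nonfree subgroup, with Cayley graph $T$. A finitely generated group quasi-isometric to a tree is virtually free \cite[Ch.~20]{DK}, and if it is also torsion free then it is free \cite{St}. Therefore $\beta(T)=\infty$. Let
$$A=\big\{\big(x(t)+x(ts_1),\ldots,x(t)+x(ts_m)\big)_{t\in\Gamma}:x\in\Z_2^\Gamma\big\}.$$
This consists of independent copies of $C(T)$ on the left cosets of $H$, and is strongly controllable.

Suppose $f:U^\Gamma\to A$ is a conjugacy, with inverse $g$. By compactness there is a finite $F\subset\Gamma$ such that, for both maps, the output at $t$ depends only on the input on $tF$. Write $HF$ as a disjoint union of cosets $H\gamma_1,\ldots,H\gamma_k$ with $\gamma_i\in F$. Regard $(u^{h\gamma_1},\ldots,u^{h\gamma_k})$ as one input letter at $h\in H$.

The restriction of $f(u)$ to $H$ lies in $C(T)$ and depends only on these letters. Conversely, given a sequence of $C(T)$, extend it by zero, apply $g$, and restrict to $HF$. Applying the first map to the result recovers the sequence. Both maps commute with $H$ and have finite windows, so they form a locally invertible encoder of $C(T)$. This contradicts Lemma \ref{lower}.
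\end{prf}

\begin{prf}[Proof of Theorem \ref{main}]
Theorem \ref{locfree} and Lemma \ref{split} show that (i) implies (ii), and give the conjugacy of $A$ with the product of a full shift and $A/A^c$. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem \ref{counter}.

It remains to describe $A/A^c$. Hold the full shift component at its value on $\one$, which is a fixed point. This gives a continuous section $\sigma:A/A^c\to A$ which commutes with $\Gamma$ and has $\sigma(\one)=\one$. If $y$ is homoclinic, so is $\sigma(y)$. Then $\sigma(y)\in A^c$ and $y=\one$. Choose an open normal subgroup $M$ of $A/A^c$ on which $\sigma(y)^1$ is trivial. The translates of $M$ intersect trivially. So $y\mapsto((t^{-1}y)M)_{t\in\Gamma}$ is an isomorphism of $A/A^c$ onto a group shift.
\end{prf}

Giving up time invariance of the encoder enlarges the class of groups only by finite extensions.

\begin{cor}
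Let $\Gamma$ be finitely generated. Every controllable group shift over $\Gamma$ has a locally invertible encoder on the Cayley graph if and only if $\Gamma$ is virtually free.
\end{cor}

\begin{prf}
Let $H$ be a free subgroup of index $k<\infty$. A controllable group shift in $G^\Gamma$ is a controllable group shift over $H$ with alphabet $G^k$. The conjugacy of Theorem \ref{main} and its inverse have finite range. If $\Gamma$ is not virtually free, apply Lemma \ref{lower} to its cut system.
\end{prf}

\head{7. SMALL ALPHABETS}

In this section $\Gamma$ and $n$ satisfy the hypothesis of Theorem \ref{small}.

\head{7.1 Abelian layers}

Put $R=\Fp\Gamma$. The following facts are standard \cite{C}, and we include the short proof.

\begin{lem}\label{fir}
Let $m\le n$. An $R$-module with $m$ generators, whose points are separated by homomorphisms to $R$, is free. The kernel of a surjection $R^m\to R^s$ is a free direct summand of rank $m-s$. The group $\Gamma$ is torsion free.
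\end{lem}

\begin{prf}
A nonzero homomorphism from the module to $R$ has free image, so a nonzero free summand splits off. The complement satisfies the same hypotheses, and we repeat. Reducing modulo the augmentation ideal shows that the total rank split off is at most $m$. So the process ends, and the module is free.

The kernel in the second statement is a direct summand of $R^m$. It is free by the first statement, and the same reduction gives its rank. Taking $m=1$, we see that $R\to Rx$ is one to one for each $x\ne0$. So $R$ has no zero divisors, and $\Gamma$ has no torsion.
\end{prf}

For an abelian $\Gamma$-group $Y$, let $\rho(Y)$ be the least number of generators of the character group $\hat Y$ as a $\Z\Gamma$-module. It does not increase on passing to a closed invariant subgroup, and it is subadditive in extensions. Also $\rho((\Z_p^s)^\Gamma)=s$. It can increase on passing to a quotient, but not in the following case.

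\begin{lem}\label{abel}
Let $Y$ be an abelian $\Gamma$-group of finite exponent with $\rho(Y)\le n$. Let $Z$ be a closed invariant subgroup with $pZ=0$, in which the homoclinic points are dense. Then $Z\simeq(\Z_p^s)^\Gamma$ for some $s$, and $\rho(Y/Z)\le\rho(Y)$. If $pY=0$, then $\rho(Y/Z)\le\rho(Y)-s$.
\end{lem}

\begin{prf}
The value of $\rho$ is the maximum of its values on the primary components. So we may assume that $Y$ has exponent a power of $p$. Put $m=\rho(Y)$ and $M=\hat Y$.

Regard characters of $Z$ as maps to $\Fp$. Each homoclinic $z\in Z$ gives a module homomorphism
$$\hat Z\to R,\qquad\chi\mapsto\sum_\gamma\chi(\gamma z)\gamma.$$
By density these separate the points of $\hat Z$. So $\hat Z\simeq R^s$ by Lemma \ref{fir}, and $Z\simeq(\Z_p^s)^\Gamma$.

We have surjections $R^m\to M/pM\to\hat Z$. By Lemma \ref{fir}, $R^m$ has a basis whose first $s$ members map to a basis of $\hat Z$ and whose other members map to zero. Lift their images in $M/pM$ to $x_1,\ldots,x_m\in M$. These generate $M$, because a power of $p$ annihilates $M$. The character group of $Y/Z$ is the kernel of $M\to\hat Z$. It is generated by $px_1,\ldots,px_s,x_{s+1},\ldots,x_m$, and both bounds follow.
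\end{prf}

\head{7.2 The normal chain}

Let $X$ be a $\Gamma$-group. We call a chain $X_0\subseteq X_1\subseteq\cdots\subseteq X_r=X$ of closed invariant normal subgroups {\it admissible} if the following hold.

1. The group $X_0$ is abelian of finite exponent.

2. Each $Y_j=X_j/X_{j-1}$ is either abelian and annihilated by a prime, or isomorphic to $K^\Gamma$ with $K$ finite and perfect.

3. The sum of $\rho(X_0)$ and the numbers $\rho(Y_j)$, over the abelian $Y_j$, is at most $n$.

\begin{lem}\label{start}
If $|G|$ is a product of at most $n$ primes, a controllable group shift $X\subseteq G^\Gamma$ has an admissible chain.
\end{lem}

\begin{prf}
We may assume every letter of $G$ occurs in $X$. Take a chief series $1=G_0\subset\cdots\subset G_r=G$, and put $X_j=X\cap G_j^\Gamma$. Then $Y_j$ embeds in $(G_j/G_{j-1})^\Gamma$. If the chief factor is $\Z_p^m$, then $\rho(Y_j)\le m$. These ranks sum to at most $n$.

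Suppose the chief factor is nonabelian. The letters occurring in $X_j$ form a normal subgroup of $G$. So $Y_j$ is trivial or projects onto the chief factor at each coordinate. In the second case it is a closed subdirect product of nonabelian finite simple groups. Such a group is a Cartesian product $\prod_\omega S_\omega$ of nonabelian finite simple groups \cite[\S8.2]{RZ}. The factors are permuted by $\Gamma$, and by conjugation in $X/X_{j-1}$.

Take $1\ne s\in S_\omega$. Since $s$ is not central, density gives a homoclinic $y\in X/X_{j-1}$ which does not commute with it. Then $w=s^{-1}y^{-1}sy$ is a homoclinic point of $Y_j$. Its $\omega$ coordinate is nontrivial, whether or not $y$ normalizes $S_\omega$. The same holds for $\gamma w$ whenever $\gamma$ fixes $\omega$. So the stabilizer of $\omega$ in $\Gamma$ is finite, and hence trivial. Thus $Y_j\simeq K^\Gamma$, where $K$ is the product of one factor from each orbit. The group $K$ is finite because $Y_j$ has finitely many fixed points, and it is perfect.
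\end{prf}

\begin{lem}\label{step}
Let $X\ne\one$ have an admissible chain and dense homoclinic points. Then $X$ has a closed invariant normal subgroup $Z\simeq K^\Gamma$, with $K$ finite and nontrivial, such that $X/Z$ has an admissible chain.
\end{lem}

\begin{prf}
First suppose $X_0$ has a nontrivial homoclinic point. Then it has one of prime order $p$. Let $Z$ be the closure of the homoclinic points of $X_0$ annihilated by $p$. This is normal in $X$. By Lemma \ref{abel}, it has the required form, and the groups $X_j/Z$ form an admissible chain.

Otherwise let $j\ge1$ be least such that $X_j$ has a nontrivial homoclinic point. The commutator of a point of $X_{j-1}$ with a homoclinic point of $X$ is a homoclinic point of $X_{j-1}$, so it is trivial. By density, $X_{j-1}$ is central. As $\rho$ is subadditive, the chain stays admissible if we begin it at $X_{j-1}$. So assume $j=1$.

Let $\Delta$ be the group of homoclinic points of $X_1$. Its closure $\bar\Delta$ is normal in $X$. Since $\Delta\cap X_0=\one$, the group $\Delta$ embeds in $Y_1$. There are two cases.

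Suppose $Y_1$ is abelian and annihilated by $p$. Then $\bar\Delta$ is abelian of exponent $p$, and $X_0'=X_0\bar\Delta$ is abelian of finite exponent. Apply Lemma \ref{abel} to $X_0'/X_0\subseteq Y_1$. For some $s$ we get
$$\rho(X_0')\le\rho(X_0)+s,\qquad\rho(X_1/X_0')\le\rho(Y_1)-s.$$
So the chain stays admissible when $X_0'$ replaces $X_0$. Now the first paragraph applies.

Suppose $Y_1=K^\Gamma$ with $K$ perfect. Since $X_0$ is central, commutators in $X_1$ define a continuous map $Y_1\times Y_1\to X_1$ which commutes with $\Gamma$. It takes pairs of homoclinic points into $\Delta$. As $K$ is perfect, $\Delta$ maps onto the group of finitely supported sequences of $K^\Gamma$. Let $\sigma$ be the inverse of this isomorphism.

The images under $\sigma$ of the coordinate groups are the translates of one finite group of homoclinic points. So each open normal subgroup of $X_1$ contains all but finitely many of them. Therefore $\sigma$ extends to a continuous homomorphism $K^\Gamma\to X_1$. The extension commutes with $\Gamma$, is a section of $X_1\to Y_1$, and has image $\bar\Delta$. Thus $X_1=X_0\times\bar\Delta$ and $\bar\Delta\simeq K^\Gamma$. Take $Z=\bar\Delta$. The chain which begins at $X_1/Z\simeq X_0$ is admissible.
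\end{prf}

\begin{prf}[Proof of Theorem \ref{small}]
Start with Lemma \ref{start} and apply Lemma \ref{step} repeatedly. Homoclinic points remain dense in each quotient. The shift has at most $|G|$ fixed points, and by Lemma \ref{split} each step divides their number by $|K|\ge2$. So we reach the trivial group. Hence the shift is layered, and Lemma \ref{split} completes the proof.
\end{prf}

Avramidi and Delzant \cite[Theorem 4]{AD} prove the following. Suppose $\Gamma$ acts isometrically on a $\delta$-hyperbolic geodesic space, with minimal displacement greater than $100\,\delta\log_2((n+1)!)$. Then over any field, every left ideal of the group algebra with $n$ generators is free. They note that any residually finite hyperbolic group has a subgroup of finite index with such an action.

\begin{cor}
Let $n\ge1$. The fundamental group of any closed hyperbolic manifold of dimension at least 2 has a subgroup $\Gamma$ of finite index with the following two properties. Every controllable group shift over $\Gamma$ with alphabet of order less than $2^{n+1}$ is conjugate to a full shift. Some strongly controllable group shift over $\Gamma$ is not.
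\end{cor}

\begin{prf}
The fundamental group is hyperbolic and residually finite, so we may choose $\Gamma$ as above. A positive integer less than $2^{n+1}$ has at most $n$ prime factors, and Theorem \ref{small} applies. The group $\Gamma$ is finitely generated and not free, so Theorem \ref{counter} applies as well.
\end{prf}

\head{8. GRANULES AND BLOCK CODES}

We close by explaining why balls succeed where the paths of Example 1 fail. Let $V$ be a finite set. Let $\F$ be a family of nonempty subsets of $V$, closed under nonempty intersections. For a block code $A\subseteq\prod_{t\in V}A^t$ over finite groups, define $D(I)$ and $\Lambda_I$ as in Section 3, with members of $\F$ in place of balls. List $\F$ in an order extending inclusion. Every element of $\prod_IA(I)$ is then a product of one representative from each granule. This factorization is unique exactly when
\begin{equation}\label{uf}
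\Big|\prod_{I\in\F}A(I)\Big|=\prod_{I\in\F}|\Lambda_I|.
\end{equation}

A {\it special cycle} consists of $m\ge3$ distinct points $t_1,\ldots,t_m$ and members $I_1,\ldots,I_m$ of $\F$ such that $I_i\cap\{t_1,\ldots,t_m\}=\{t_i,t_{i+1}\}$, with indices modulo $m$. A family with no special cycle is {\it totally balanced}. Balls in a tree are a known example \cite{T}. Brouwer and Kolen \cite{BK} show that a totally balanced family on a nonempty finite set has a {\it nest point}, that is, a point such that the members containing it form a chain.

\begin{thm}
Equation (\ref{uf}) holds for all block codes over finite groups on $V$ if and only if $\F$ is totally balanced. Otherwise it fails for a binary single parity check code.
\end{thm}

\begin{prf}
Given a special cycle, let $A$ be the binary even weight code supported on $t_1,\ldots,t_m$. Replace $I_i$ by the least member containing $t_i$ and $t_{i+1}$. These $m$ members are distinct, and each has a granule of order 2. But $|A|=2^{m-1}$, so (\ref{uf}) fails.

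Now let $\F$ be totally balanced. We use induction on $|V|$, the empty case being trivial. Let $t$ be a nest point, and let $I_1\subset\cdots\subset I_k$ be the members containing it. Let $P_j$ be the group of letters at $t$ of sequences in $A(I_j)$. Put $I_0=\emptyset$, $P_0=1$ and $A'=A(V-\{t\})$. Primes will denote the groups formed from $A'$.

The group $D(I_j)$ is the product of $A(I_{j-1})$ and of groups $A(J)$ with $t\notin J$. So its projection at $t$ has image $P_{j-1}$ and kernel $D'(I_j)$. Therefore
$$|\Lambda_{I_j}|=|\Lambda'_{I_j}|\,|P_j|/|P_{j-1}|,$$
and the other granules of $A$ and $A'$ are equal. Likewise the projection of $\prod_IA(I)$ at $t$ has image $P_k$ and kernel $\prod_IA'(I)$. So passing from $A$ to $A'$ divides both sides of (\ref{uf}) by $|P_k|$.

Let $\F'$ consist of the nonempty sets $I-\{t\}$ with $I\in\F$. It is totally balanced and closed under nonempty intersections. For $E\in\F'$, let $I_E$ be the least member of $\F$ with $I_E-\{t\}=E$. Members not of this form have trivial granule in $A'$. If $E'\subsetneq E$, then $I_{E'}\cap I_E$ also reduces to $E'$, so $I_{E'}\subsetneq I_E$. Hence the granule of $I_E$ in $A'$, formed with $\F$, is the granule of $E$ formed with $\F'$. Both sides of (\ref{uf}) for $A'$ are therefore unchanged when $\F'$ replaces $\F$, and they are equal by induction.
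\end{prf}

\end{document}
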